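# Forecast Combination With Estimated Scales: Optimal Risk Bounds Under Student's $t$ Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for combined forecasts are often stated for squared errors standardized by a conditional scale that has to be estimated. The bound of Cheng, Wang and Yang (2015) for Student's $t$ errors has an unspecified leading constant and a term in the squared relative errors of the scale estimates. In this paper, we determine how far these two features can be improved. We keep their assumptions: the shape of the error distribution is known, the standardized errors of the candidates are bounded, and the scale estimates are correct within a factor $e^{\delta}$. With leading constant one, the second power is optimal for normal and double-exponential errors. For $t$ errors with $\nu>2$ degrees of freedom, it can be replaced by the fourth power, and by no higher power. The optimal accompanying penalty is of order $(\log N)^{\nu+2}/N$, where $N=n/\log J$ for $n$ periods and $J$ forecasters. For all three families we also find, in closed form, the best leading constant that requires no scale term and does not depend on the bound for the candidates' errors. As $\delta\to0$, its excess over one is asymptotic to $(\nu+2)^2\delta^4/4$ for $t$ errors and to $4\delta^2$ for the other two families.

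## 1 Introduction

When the volatility of a series changes, a forecast error of a given size matters more in a calm period than in a turbulent one. It is therefore natural to standardize errors by the conditional scale before comparing forecasts. That scale is not observed, so a combination method has to compete with the best forecaster under a criterion that it cannot evaluate.

Yang (2004) obtained risk bounds of this kind for the AFTER method, and Wei and Yang (2012) developed robust versions. Cheng, Wang and Yang (2015) introduced the $t$- and $g$-AFTER for Student's $t$, normal and double-exponential errors. They bound the standardized risk by a multiple of the risk of a candidate, plus that candidate's squared relative scale errors, plus a penalty of order $(\log J)/n$. They give no lower bounds.

For the unstandardized squared loss, leading constant one is available under weak moment conditions. See, e.g., Dalalyan and Tsybakov (2008), Audibert (2009) and, for sequential prediction, Moulin, Esposito and van der Hoeven (2025). Suppose such a result is applied to data divided by a scale estimate that is correct within a factor $e^\delta$. Converting back to the standardized risk gives the leading constant $e^{4\delta}$, a loss of first order in $\delta$. Lower bounds caused by unknown, changing variances are known for the different problem of estimating a common mean (Liang and Yuan, 2020; see also Compton and Valiant, 2023).

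In this paper, we show that the cost of an inaccurate scale depends on the error distribution. We work under the boundedness conditions of Cheng, Wang and Yang, with a known error shape. The unavoidable loss is of order $\delta^2$ for normal and double-exponential errors, but only of order $\delta^4$ for $t$ errors with $\nu>2$. Thus a scale accuracy of $n^{-1/4}$ gives an excess risk of order $1/n$, up to logarithms, under $t$ errors. Under normal errors the same accuracy leaves an excess risk of order $n^{-1/2}$.

The reason lies in the tails. For a $t_\nu$ variable with location $m$ and scale $s$, the likelihood ratio against the standard $t_\nu$ density is
$$s^\nu\{1+(\nu+1)m/y+O(y^{-2})\}\qquad\text{as }|y|\to\infty .$$
We use this to estimate $ms^\nu$ from one observation with very small bias. The standardized loss calls for an estimate of $m/s^2$, and a linear combination of $m$ and $ms^\nu$ matches this function to first order in $s$. A differential equation satisfied by the $t$ densities prevents any further cancellation.

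Fourth powers of nuisance errors are familiar from orthogonal statistical learning (Foster and Syrgkanis, 2023). Mackey, Syrgkanis and Zadik (2018) found that normality obstructs higher-order orthogonality in partially linear regression. Here the cancellation must hold even when every candidate is biased, and non-normality alone is not enough, as the double-exponential case shows. The general link between nearly unbiased estimation and two-prior lower bounds is studied by Polyanskiy and Wu (2019). Other borrowed tools are credited where they are used.

The rest of the paper is arranged as follows. Section 2 presents the combination method and its risk bound. Section 3 gives the lower bounds, and section 4 identifies the best leading constant. Section 5 concludes. All proofs are in the appendix.

## 2 $s$-AFTER

In this section, we construct a scale-corrected re-weighting method, called the $s$-AFTER.

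### 2.1 Problem Setting

For $1\le i\le n$, let $y_i=m_i+s_i\epsilon_i$ with $s_i>0$. Each of $J\ge2$ forecasters supplies a forecast $\hat y_{i,j}$ and a scale estimate $\hat s_{i,j}$. These quantities, together with $m_i$ and $s_i$, are determined by the past. Given the past, $\epsilon_i$ has density $h$. We write $E_i$ for expectation given the past.

Throughout, $h$ is known. It is the standard normal density, the double-exponential density $e^{-|x|}/2$, or the $t_\nu$ density with $\nu>2$.

A combination method produces $\hat y_i$ from the earlier observations and from the forecasts and scale estimates up to time $i$. It does not observe the $m_i$ or the $s_i$. Its risk and the risks of the candidates are
$$L=\frac1n\sum_{i=1}^nE\frac{(m_i-\hat y_i)^2}{s_i^2},\qquad L_j=\frac1n\sum_{i=1}^nE\frac{(m_i-\hat y_{i,j})^2}{s_i^2}.$$
Standardizing by the conditional variance instead multiplies all these risks by the same constant. Put $N=n/\log J$.

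### 2.2 Conditions and the Existing Risk Bound

We use two conditions of Cheng, Wang and Yang (2015), with their numbering. The constants $\tau>0$ and $\delta\ge0$ may be used by the method.

**Condition 1.** Almost surely, $|\hat y_{i,j}-m_i|\le\sqrt\tau\,s_i$ for all $i$ and $j$.

**Condition 2′.** Almost surely, $e^{-\delta}\le\hat s_{i,j}/s_i\le e^{\delta}$ for all $i$ and $j$.

Under these conditions, their Theorem 1 states that the $t$-AFTER with equal initial weights satisfies
$$L\le\min_j\Big\{C_1L_j+\frac{C_2}{n}\sum_{i=1}^nE\Big(\frac{\hat s_{i,j}-s_i}{s_i}\Big)^2\Big\}+\frac{C_3}{N},\tag{1}$$
with constants depending on $\tau$, $\delta$ and $\nu$.

### 2.3 The $s$-AFTER Method

**Two tail statistics.** For $t$ errors, put $\lambda=(\nu+1)/2$ and map the line to a circle by $y=\sqrt\nu\cot(\theta/2)$. The point $\theta=0$ corresponds to $y=\infty$. For the Cauchy family this representation is discussed by McCullagh (1996).

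Let $\mu$ be the law of $\theta$ when $y$ has density $h$. Let $\mathcal T_k$ be the space of real trigonometric polynomials of degree at most $k$. Define $g_0,g_1\in\mathcal T_k$ by the linear equations
$$\int g_0P\,d\mu=P(0),\qquad\int g_1P\,d\mu=\frac{\sqrt\nu}{\lambda}P'(0)\qquad\text{for all }P\in\mathcal T_k.\tag{2}$$
We also regard $g_0$ and $g_1$ as functions of $y$. For $Y=m+s\epsilon$, Lemma 2 shows that $g_0(Y)$ and $g_1(Y)$ are nearly unbiased for $s^\nu$ and $ms^\nu$ on the set
$$K=\{(m,s):|m|\le\sqrt\tau e^\delta,\ e^{-\delta}\le s\le e^\delta\}.$$

**A re-weighting rule.** The rule takes candidate values $p_{i,j}$, an exponent $b\in\{1,3\}$ and constants $\gamma_0,V>0$. Put $\eta=\gamma_0/V$ and $l_{0,j}=1/J$. At time $i$, the combined value $\hat p_i$ is the smallest solution in $[\min_jp_{i,j},\max_jp_{i,j}]$ of
$$\sum_{j=1}^J\frac{l_{i-1,j}\,d_{i,j}}{1+\eta^2Vd_{i,j}^2/3}=0,\qquad d_{i,j}=(p_{i,j}-\hat p_i)^b.\tag{3}$$
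A solution exists by the intermediate value theorem. After $y_i$ is observed, a statistic $U_i$ is computed and the weights become
$$l_{i,j}=l_{i-1,j}\,\frac{1+\eta U_id_{i,j}+\eta^2U_i^2d_{i,j}^2/3}{1+\eta^2Vd_{i,j}^2/3}.\tag{4}$$
The choice (3) follows the idea of defensive forecasting (Vovk, Takemura and Shafer, 2005). The update (4) is a variant of the product weights of Cesa-Bianchi, Mansour and Stoltz (2007).

Given an integer $k\ge1$, real numbers $A,B$ with $A>0$, and $\gamma\in(0,1)$, the $s$-AFTER runs two copies of this rule.

1. *Combine the scales.* Use $b=3$, $p_{i,j}=(\hat s_{i,j}/\hat s_{i,1})^\nu$ and
$$U_i=g_0\Big(\frac{y_i-\hat y_{i,1}}{\hat s_{i,1}}\Big)-\hat p_i,$$
with $\gamma_0=e^{-4\nu\delta}$ and $V=2\sup_KEg_0(Y)^2+2e^{4\nu\delta}$. Set $\hat s_i=\hat s_{i,1}\hat p_i^{1/\nu}$.

2. *Combine the forecasts.* Use $b=1$ and $p_{i,j}=\hat y_{i,j}/\hat s_i$, and set $\hat y_i=\hat s_i\hat p_i$. Take
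$$U_i=AY_i-Bg_1(Y_i),\qquad Y_i=(y_i-\hat y_i)/\hat s_i,$$
with $\gamma_0=\gamma e^{-2\delta}$ and $V=\sup_KE\{AY-Bg_1(Y)\}^2$.

The combined forecast is always a convex combination of the candidates. The *one-step version* omits step 1 and uses $\hat s_i=\hat s_{i,1}$. With $B=0$, this version also applies to normal and double-exponential errors.

### 2.4 Risk Bound of the $s$-AFTER

**Theorem 1.** *Suppose the errors are $t_\nu$ with known $\nu>2$, Conditions 1 and 2′ hold, and $N\ge3$. Take $A=1+2/\nu$, $B=2/\nu$, $\gamma=1/2$ and $k=\lceil C_0\log N\rceil$. Then the $s$-AFTER satisfies*
$$L\le\min_jL_j+C\min_j\frac1n\sum_{i=1}^nE\Big(\frac{\hat s_{i,j}-s_i}{s_i}\Big)^4+C\,\frac{(\log N)^{\nu+2}}{N},$$
*for suitable constants $C_0$ and $C$ depending only on $\tau$, $\delta$ and $\nu$.*

**Remarks.**

1. Compared with (1), the leading constant is one and the scale errors appear to the fourth power. Also, the best forecasts and the best scale estimates may come from different forecasters.
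2. The penalty exceeds that in (1) by the factor $(\log N)^{\nu+2}$. The next section shows that this factor is necessary.

## 3 Lower Bounds

Define the minimax excess risk
$$R(n,J,\delta)=\inf\ \sup\ \big(L-\min_jL_j\big).$$
The infimum is over all methods, including randomized methods and methods that leave the convex hull of the candidates. The supremum is over all processes satisfying Conditions 1 and 2′.

**Theorem 2.** *There are positive constants $c$ and $C$, depending only on $h$ and $\tau$, such that (a) and (b) hold for all $J\ge2$, $N\ge3$ and $0\le\delta\le1$.*

*(a) Under normal or double-exponential errors,*
$$c\Big(\delta^2+\frac1N\Big)\le R(n,J,\delta)\le C\Big(\delta^2+\frac1N\Big).$$

*(b) Under $t_\nu$ errors with $\nu>2$,*
$$c\Big(\delta^4+\frac{\{\log(e+N\delta^2)\}^{\nu+2}}{N}\Big)\le R(n,J,\delta)\le C\min\Big\{\delta^2+\frac1N,\ \delta^4+\frac{(\log N)^{\nu+2}}{N}\Big\}.$$

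*(c) Fix $J$ and $\tau$. As $\delta\to0$, both $\liminf_nR(n,J,\delta)$ and $\limsup_nR(n,J,\delta)$ are asymptotic to*
$$\frac{\tau(\nu+2)^2}{4}\,\delta^4\quad\text{under }t_\nu\text{ errors},\qquad 4\tau\delta^2\quad\text{under normal errors}.$$

**Remarks.**

1. The bounds in (b) match at every polynomial accuracy. If $\delta=N^{-\beta}$ with $\beta\ge0$ fixed, the order of $R$ is
$$N^{-4\beta}\ \ (\beta<\tfrac14),\qquad \frac{(\log N)^{\nu+2}}{N}\ \ (\tfrac14\le\beta<\tfrac12),\qquad\frac1N\ \ (\beta\ge\tfrac12).$$
They need not match when $N\delta^2$ tends to infinity more slowly than every power of $N$.

2. Theorem 1 is optimal in both of its remainder terms. Consider any bound of that form, valid under Condition 2′ with a fixed positive tolerance, with power $p$ in place of $4$ and penalty $P(n,J)$. It implies $R(n,J,\delta)\le C\delta^p+P(n,J)$ for all small $\delta$. If $P(n,J)\to0$ as $n\to\infty$, then $p\le4$ for $t$ errors and $p\le2$ for the other two families. For $t$ errors and any $p>2$, the choice $\delta=N^{-1/p}$ forces $P(n,J)\ge c(\log N)^{\nu+2}/N$ for large $N$.

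3. All lower bounds in this paper hold already for independent errors, deterministic $m_i$, $s_i$ and $\hat y_{i,j}$, and $\hat s_{i,j}=1$.

## 4 The Best Leading Constant

Another way to improve (1) is to delete the scale term, keep the penalty $(\log J)/n$, and make the leading constant as small as possible. For $\delta>0$, put $\kappa=e^{2\delta}$. Let $\rho=\kappa^2$ for normal and double-exponential errors. For $t_\nu$ errors, let
$$\rho=\frac{\nu}{\nu+2}\cdot\frac{\kappa^\nu-\kappa^{-2}}{\kappa^\nu-1}\left\{\frac{2(\kappa^\nu-\kappa^{-2})}{(\nu+2)(1-\kappa^{-2})}\right\}^{2/\nu}.\tag{5}$$
In each case define
$$r=\frac{\rho-1}{\rho+1},\qquad C^*=\frac1{1-r^2}=\frac{(1+\rho)^2}{4\rho}.$$

**Theorem 3.** *Fix $\delta>0$, and let the errors be normal, double-exponential, or $t_\nu$ with $\nu>2$.*

*(a) Let $C_1>C^*$ and $\tau>0$. The one-step $s$-AFTER, with tuning constants that do not depend on $n$ or $J$, satisfies*
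$$L\le C_1\min_jL_j+C_2\frac{\log J}{n}$$
*under Conditions 1 and 2′. Here $C_2$ depends only on $C_1$, $h$, $\tau$ and $\delta$.*

*(b) Let $1\le C_1<C^*$. There are $\tau,c>0$ with the following property. For every $n$ and every method, some process with $J=2$ satisfies Conditions 1 and 2′ and has $L\ge C_1\min_jL_j+c$.*

**Remarks.**

1. The constant $C^*$ has the form of the constant in the classical Kantorovich inequality. For normal errors, $\rho$ is the ratio of the largest to the smallest possible value of $s^{-2}$. For $t$ errors, it is the largest ratio of $Es^{-2}$ between two laws on $[e^{-\delta},e^\delta]$ that have the same $Es^\nu$.
2. As $\delta\to0$, $C^*-1\sim(\nu+2)^2\delta^4/4$ for $t_\nu$ errors, and $C^*-1\sim4\delta^2$ for the other two families.
3. The table evaluates the formulas at two levels of accuracy.

| Scale correct within a factor | Rescaling bound $e^{4\delta}$ | $C^*$, normal or double-exponential | $C^*$, $t_3$ |
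|---|---|---|---|
| 1.25 | 2.44 | 1.213 | 1.014 |
| 2 | 16 | 4.52 | 1.92 |

## 5 Conclusions

With a known error shape and under Conditions 1 and 2′, the squared scale errors in the AFTER bounds have the right order for an oracle inequality with leading constant one when the errors are normal or double-exponential. For $t$ errors with $\nu>2$, the tails carry additional information about the scale, and the right order is the fourth. The same information lowers the best leading constant.

These results describe what is attainable in principle. The $s$-AFTER uses $\nu$, $\tau$ and $\delta$, and relies on the exact form of the tails. Its constants may be large, and we have not studied its numerical performance.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $J$ or $k$. Write $H_{m,s}(y)=s^{-1}h((y-m)/s)$, and let $\iota_x$ be the unit mass at $x$. The *marginal* of a measure $\pi$ on pairs $(m,s)$ is the function $\int H_{m,s}(y)\,d\pi$.

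### A.1

This subsection collects some facts.

- **Fact 1** (Delyon, 2009). For all real $x$, $\log(1+x+x^2/3)\ge x-x^2/6$. Indeed, the difference vanishes at $0$ and has derivative $x^3/\{9(1+x+x^2/3)\}$.

- **Fact 2.** Every $P\in\mathcal T_k$ satisfies Bernstein's inequality $\|P'\|_\infty\le k\|P\|_\infty$. If a $2\pi$-periodic function $F$ is analytic and bounded by $M$ on a strip around the real line, its Fourier coefficients decay geometrically. Hence its $k$-th partial sum $P$ satisfies $\|F-P\|_\infty+\|F'-P'\|_\infty\le CMe^{-ck}$, with constants depending only on the strip.

- **Fact 3** (Tsybakov, 2009, section 2.4). For probability measures $P,Q$ and any event $S$, we have $P(S)+Q(S^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Also $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$.

- **Fact 4.** For normal errors, $\partial_sH=s\,\partial_m^2H$. For double-exponential errors, $\int(\psi-s^2\psi'')(m)H_{m,s}(y)\,dm=\psi(y)$ for smooth, compactly supported $\psi$. For $t_\nu$ errors, with $z=s^\nu$,
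$$\partial_z^2H=-\nu^{-1}z^{2/\nu-2}\,\partial_m^2H.$$
This is the extension equation of Caffarelli and Silvestre (2007), whose Poisson kernel is the $t$ density. To check it, put $Q=\nu s^2+(y-m)^2$ and drop the normalizing constant, so that $H=s^\nu Q^{-\lambda}$. Then
$$\partial_m^2H=2\lambda s^\nu Q^{-\lambda-2}\{-Q+(\nu+3)(y-m)^2\},$$
$$\nu s^{2\nu-2}\partial_z^2H=2\lambda s^\nu Q^{-\lambda-2}\{-(\nu+2)Q+(\nu+3)\nu s^2\},$$
and the two right sides sum to zero.

- **Fact 5.** For $t_\nu$ errors, let $A_0-B_0z$ be the chord of the strictly convex function $z^{-2/\nu}$ over $[e^{-\nu\delta},e^{\nu\delta}]$. Then
$$1\le u^2(A_0-B_0u^\nu)\le\rho\qquad(e^{-\delta}\le u\le e^\delta).\tag{6}$$
The middle expression equals $1$ at both ends. Its maximum is at the interior point $u_0$ with $u_0^\nu=2A_0/\{(\nu+2)B_0\}$, and substitution gives (5). The second derivative of $z^{-2/\nu}$ at $1$ is $2(\nu+2)/\nu^2$, and the interval has half-length asymptotic to $\nu\delta$. Hence $\rho-1\sim(\nu+2)\delta^2$ as $\delta\to0$. For the other two families, (6) holds with $A_0=e^{2\delta}$ and $B_0=0$, and $\rho-1\sim4\delta$.

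### A.2

This subsection gives the lemmas for the upper bounds.

**Lemma 1.** *In the rule (3)–(4), suppose the $d_{i,j}$ are bounded and $E_iU_i^2\le V$. Then, for every $j$,*
$$2\sum_iE\,U_id_{i,j}\le\gamma_0\sum_iE\,d_{i,j}^2+\frac{2V}{\gamma_0}\log J.$$

*Proof.* The weights are positive. By (3) and the moment bound, $E_i\sum_jl_{i,j}\le\sum_jl_{i-1,j}$. Thus $El_{n,j}\le1$, and Jensen's inequality gives $E\log l_{n,j}\le0$. By Fact 1 and $\log(1+x)\le x$,
$$0\ge-\log J+\sum_iE\Big\{\eta U_id_{i,j}-\Big(\frac16+\frac13\Big)\eta^2Vd_{i,j}^2\Big\}.$$
Multiply by $2/\eta$ and use $\eta V=\gamma_0$. ∎

**Lemma 2.** *Let $\epsilon\sim t_\nu$ with $\nu>2$, and let $Y=m+s\epsilon$. Uniformly in $(m,s)\in K$ and $k\ge1$,*
$$|Eg_0(Y)-s^\nu|\le Ce^{-ck},\qquad Eg_0(Y)^2\le Ck^\nu,$$
$$|Eg_1(Y)-ms^\nu|\le C|m|e^{-ck},\qquad Eg_1(Y)^2\le Ck^{\nu+2}.$$

*Proof.* The measure $\mu$ has density proportional to $|\sin(\theta/2)|^{\nu-1}$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. In the variable $\theta$, the likelihood ratio $H_{m,s}/h$ is
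$$q_{m,s}(\theta)=s^\nu\Big\{s^2\sin^2\frac\theta2+\Big(\cos\frac\theta2-\frac m{\sqrt\nu}\sin\frac\theta2\Big)^2\Big\}^{-\lambda}.$$
In particular,
$$q_{m,s}(0)=s^\nu,\qquad q_{m,s}'(0)=\frac{\lambda}{\sqrt\nu}\,ms^\nu.\tag{7}$$
The expression in braces is a trigonometric polynomial in $\theta$ that is positive on the real line. By compactness, its real part is bounded away from zero on a fixed strip, uniformly over $K$. On that strip, $q_{m,s}$ is analytic and bounded by $C$, and $q_{m,s}-q_{0,s}$ is bounded by $C|m|$.

Let $P\in\mathcal T_k$. By Bernstein's inequality, $|P|\ge\|P\|_\infty/2$ on an arc of length $1/k$. Every such arc has $\mu$-measure at least $ck^{-\nu}$. Therefore
$$|P(0)|\le Ck^{\nu/2}\|P\|_\mu,\qquad|P'(0)|\le Ck^{\nu/2+1}\|P\|_\mu.$$
Taking $P=g_0$ and $P=g_1$ in (2) gives $\|g_0\|_\mu^2\le Ck^\nu$ and $\|g_1\|_\mu^2\le Ck^{\nu+2}$. The second moment bounds follow because $q_{m,s}\le C$.

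Now let $P$ be the $k$-th Fourier partial sum of $q_{m,s}$. By (2),
$$Eg_0(Y)=P(0)+\int g_0(q_{m,s}-P)\,d\mu.$$
Fact 2 and (7) give the first bias bound, after decreasing $c$ to absorb the power of $k$.

The function $g_1$ is odd, since $\mu$ is symmetric and $g_1$ is orthogonal to the even members of $\mathcal T_k$. As $q_{0,s}$ is even, $Eg_1(Y)=\int g_1(q_{m,s}-q_{0,s})\,d\mu$. The same argument, applied to $q_{m,s}-q_{0,s}$, gives the second bias bound. ∎

**Lemma 3.** *Assume Conditions 1 and 2′, and consider either version of the $s$-AFTER. Put $u_i=s_i/\hat s_i$ and $X_i=(m_i-\hat y_i)/s_i$. Then $X_i^2\le\tau$ and, for every $j$,*
$$L-L_j\le\frac1{(1-\gamma)n}\sum_iE\,\zeta_i^2X_i^2+\frac{2e^{2\delta}V}{\gamma N},\tag{8}$$
*where $V\le C(A^2+B^2k^{\nu+2})$ and the random variables $\zeta_i$ satisfy*
$$|\zeta_i|\le|1-u_i^2(A-Bu_i^\nu)|+C|B|e^{-ck}.$$
*For normal and double-exponential errors, this holds for the one-step version with all terms in $B$ omitted.*

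*Proof.* Both $\hat s_i$ and $\hat y_i$ lie between their smallest and largest candidates. Hence $e^{-\delta}\le u_i\le e^\delta$ and $X_i^2\le\tau$. We have $Y_i=u_iX_i+u_i\epsilon_i$ with $(u_iX_i,u_i)\in K$. Since $\epsilon_i$ has mean zero and finite variance, Lemma 2 gives the bound on $V$ and
$$E_iU_i=u_iX_i(A-Bu_i^\nu+e_i),\qquad|e_i|\le C|B|e^{-ck}.$$
Put $\zeta_i=1-u_i^2(A-Bu_i^\nu+e_i)$ and $D_i=(\hat y_{i,j}-\hat y_i)/s_i$. Then $d_{i,j}=u_iD_i$, so
$$E_iU_id_{i,j}=(1-\zeta_i)X_iD_i,\qquad\gamma_0d_{i,j}^2\le\gamma D_i^2.$$
By Lemma 1,
$$n(L-L_j)=\sum_iE(2X_iD_i-D_i^2)\le\sum_iE\{2\zeta_iX_iD_i-(1-\gamma)D_i^2\}+\frac{2e^{2\delta}V}{\gamma}\log J.$$
Maximizing each quadratic over $D_i$ gives (8). ∎

### A.3

In this subsection, we prove Theorem 1 and the other upper bounds.

**Theorem 1.** Consider step 1 and fix $j$. Put $z_i=(s_i/\hat s_{i,1})^\nu$ and $D_i=p_{i,j}-\hat p_i$. The numbers $z_i$, $p_{i,j}$ and $\hat p_i$ lie in $[e^{-2\nu\delta},e^{2\nu\delta}]$, so $\gamma_0D_i^6\le D_i^4$. By Lemma 2, $V\le Ck^\nu$ and $E_iU_i=D_i-\xi_i$, where $|\xi_i|\le|p_{i,j}-z_i|+Ce^{-ck}$. Lemma 1 gives
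$$\sum_iED_i^4\le2\sum_iE\,\xi_iD_i^3+Ck^\nu\log J.$$
By Young's inequality, $2\xi_iD_i^3\le D_i^4/2+C\xi_i^4$. Since $|\hat p_i-z_i|\le|D_i|+|p_{i,j}-z_i|$, it follows that
$$\sum_iE(\hat p_i-z_i)^4\le C\sum_iE(p_{i,j}-z_i)^4+Cne^{-ck}+Ck^\nu\log J.$$
On the compact range involved, $|u_i-1|\le C|\hat p_i-z_i|$ and $|p_{i,j}-z_i|\le C|\hat s_{i,j}/s_i-1|$. Therefore
$$\frac1n\sum_iE(u_i-1)^4\le C\min_j\frac1n\sum_iE\Big(\frac{\hat s_{i,j}-s_i}{s_i}\Big)^4+Ce^{-ck}+\frac{Ck^\nu}{N}.\tag{9}$$

For $A=1+2/\nu$ and $B=2/\nu$, the function $1-u^2(A-Bu^\nu)$ and its derivative both vanish at $u=1$. Thus $\zeta_i^2\le C(u_i-1)^4+Ce^{-ck}$. Insert this and (9) into (8), and choose $C_0$ so that $e^{-ck}\le1/N$. ∎

**Upper bounds in Theorem 2(a) and (b).** Use the one-step version with $A=1$, $B=0$ and $\gamma=1/2$. Uniformly in $\delta\le1$, we have $|\zeta_i|\le C\delta$ and $V\le C$. So (8) gives $R\le C(\delta^2+1/N)$ for all three families.

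For the other bound in (b), note that Condition 2′ also holds with tolerance $1$. Apply Theorem 1 with that tolerance and use $|\hat s_{i,j}/s_i-1|\le2\delta$. ∎

**Theorem 3(a) and the upper bound in Theorem 2(c).** Use the one-step version with $(A,B)=2(A_0,B_0)/(1+\rho)$. By (6), $|\zeta_i|\le r+Ce^{-ck}$. Given $\varepsilon>0$, fix $k$ large and $\gamma$ small enough that (8) becomes
$$L-L_j\le(r^2+\varepsilon)L+C_\varepsilon/N.$$
Rearranging, with $\varepsilon$ small, proves Theorem 3(a).

Using $L\le\tau$ instead gives $\limsup_nR\le\tau r^2$. By Fact 5, $r\sim(\nu+2)\delta^2/2$ for $t_\nu$ errors and $r\sim2\delta$ for normal errors. ∎

### A.4

In this subsection, we construct two processes whose observations have exactly the same law but whose best forecasts differ. Assume $\delta>0$ and put $s_\pm=e^{\pm\delta}$.

**Step 1: an identity.** For each family there are probability measures $\sigma_0,\sigma_1$ and a finite signed measure $\sigma_2$ on $[s_-,s_+]$ with the following property. For every smooth, compactly supported $\psi$,
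$$\psi(m)\,dm\otimes(\sigma_1-\sigma_0)+\psi''(m)\,dm\otimes\sigma_2\quad\text{has marginal zero.}\tag{10}$$

- For normal errors, take $\sigma_1=\iota_{s_-}$, $\sigma_0=\iota_{s_+}$ and $\sigma_2(ds)=s\,ds$.
- For double-exponential errors, take the same $\sigma_1$ and $\sigma_0$, and $\sigma_2=s_+^2\iota_{s_+}-s_-^2\iota_{s_-}$.
- For $t_\nu$ errors, take $\sigma_0=\iota_{u_0}$, with $u_0$ from Fact 5. Let $\sigma_1$ be the law on $\{s_-,s_+\}$ with $\int s^\nu d\sigma_1=u_0^\nu$. Put $G(z)=\int(s^\nu-z)_+\,d(\sigma_1-\sigma_0)\ge0$. Let $\sigma_2$ have density $\nu^{-1}z^{2/\nu-2}G(z)$ in the coordinate $z=s^\nu$. Taylor's formula gives $\int F(s^\nu)\,d(\sigma_1-\sigma_0)=\int F''G\,dz$ for smooth $F$.

In each case, (10) follows from Fact 4, with two integrations by parts in $m$ for the normal and $t$ families.

Put $\omega_l=\int s^{-2}d\sigma_l$ for $l=0,1$. Then $\omega_1/\omega_0=\rho$ in all three cases; for $t$ errors this is because $\omega_1=A_0-B_0u_0^\nu$. For $\delta\le1$, the total variation $\|\sigma_2\|$ is $O(\delta)$, $O(1)$ and $O(\delta^2)$, respectively.

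**Step 2: two priors.** Fix a smooth, even probability density on $[-1,1]$ that vanishes near the endpoints, and rescale it to a density $\psi$ on $[-w,w]$. Let $\Sigma^+$ and $\Sigma^-$ be the positive and negative parts of $\psi''dm\otimes\sigma_2$. Since $\int\psi''=0$, they have the same mass $\varepsilon\le C\|\sigma_2\|/w^2$. For the same reason, they give $s^{-2}$ the same integral $\varepsilon'\le e^{2\delta}\varepsilon$.

By (10), the probability measures
$$\pi_1=\frac{\psi\,dm\otimes\sigma_1+\Sigma^+}{1+\varepsilon},\qquad\pi_0=\frac{\psi\,dm\otimes\sigma_0+\Sigma^-}{1+\varepsilon}$$
have the same marginal. Both are symmetric in $m$.

For $a>0$, let $\pi_+$ be the equal mixture of $\pi_1$ shifted by $a$ and $\pi_0$ shifted by $-a$, where the shifts act on $m$. Define $\pi_-$ by reversing the shifts. Then $\pi_+$ and $\pi_-$ also have the same marginal. Put
$$W=\frac{\omega_1+\omega_0+2\varepsilon'}{2(1+\varepsilon)},\qquad\tilde r=\frac{\omega_1-\omega_0}{\omega_1+\omega_0+2\varepsilon'}\le r.$$
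Expanding the square gives
$$\int\frac{(m-x)^2}{s^2}\,d\pi_\pm=W\{(x\mp\tilde ra)^2+(1-\tilde r^2)a^2\}+v,\tag{11}$$
where $0\le v\le e^{2\delta}w^2$.

**Step 3: the forecasting problem.** Choose a sign uniformly at random, and draw the pairs $(m_i,s_i)$ independently from the corresponding $\pi_\pm$. Use two constant forecasters $\pm\tilde ra$, repeated if $J>2$, and put $\hat s_{i,j}=1$. Condition 2′ holds, and Condition 1 holds if
$$(1+r)a+w\le\sqrt\tau e^{-\delta}.\tag{12}$$

The law of $\hat y_i$ does not depend on the sign. Given the sign, $\hat y_i$ is independent of $(m_i,s_i)$. By (11), every method has average risk at least $Wa^2+v$. The forecaster with the correct sign has average risk $W(1-\tilde r^2)a^2+v$.

These are averages over deterministic sequences $(m_i,s_i)$. So for every method and every $C_1\ge1$, the supremum over such sequences satisfies
$$\sup\big(L-C_1\min_jL_j\big)\ge Wa^2\{1-C_1(1-\tilde r^2)\}-(C_1-1)v.\tag{13}$$
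In particular, $R\ge W\tilde r^2a^2$.

**Theorem 3(b).** As $w\to\infty$, $\tilde r\to r$. Since $C_1<C^*$, we can fix $w$ with $C_1(1-\tilde r^2)<1$. Then choose $a$ so that the right side of (13) is positive, and choose $\tau$ to satisfy (12). ∎

**The terms $\delta^2$ and $\delta^4$ in Theorem 2.** For $\delta\le1$, take $a=w=\sqrt\tau/(3e)$, so that (12) holds. Uniformly in $\delta$, we have $\varepsilon\le C$, $W\ge e^{-2}$ and $\tilde r\ge c(\rho-1)$. By Fact 5, $R\ge c\delta^4$ for $t_\nu$ errors and $R\ge c\delta^2$ for the other two families. ∎

**The lower bound in Theorem 2(c).** For small $\delta$, take $w=\delta^{1/4}$ and choose $a$ to give equality in (12). For normal and $t_\nu$ errors, $\varepsilon\to0$ as $\delta\to0$. Hence $W\to1$, $\tilde r/r\to1$ and $a^2\to\tau$. Thus $R\ge(1-o(1))\tau r^2$, uniformly in $n$. ∎

### A.5

In this subsection, we prove the remaining lower bounds in Theorem 2. The two terms of each lower bound can be treated separately, since their maximum is at least half their sum. The constants here do not depend on $\delta\in[0,1]$. We begin with a version of Assouad's argument.

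**Lemma 4.** *Let $N\ge3$. Let $\pi_+$ and $\pi_-$ be laws of $(m,s)$ under which the forecasts $\pm f$ and the scale estimate $1$ satisfy Conditions 1 and 2′. Suppose that*
$$\int\frac{(m-x)^2}{s^2}\,d\pi_\pm=W(x\mp f)^2+v\quad\text{for all }x,$$
*and that the Kullback–Leibler divergence between the two marginals is at most $C'/N$. Then $R\ge\frac14e^{-4C'}Wf^2$.*

*Proof.* We may assume $f>0$. Let $b=\lfloor\log_2J\rfloor$, so that $(\log J)/2\le b\le n$. Divide the periods into $b$ blocks, each of length at most $\lceil n/b\rceil\le4N$. Give each block an independent uniform sign, and draw its pairs $(m_i,s_i)$ independently from the corresponding law. Include one forecaster for each of the $2^b$ sign patterns, predicting $\pm f$ accordingly, and repeat one of them to reach $J$.

Only the observations in a block carry information about its sign. By Fact 3, in every period $\hat y_i$ fails to have the correct sign with probability at least $e^{-4C'}/4$. On that event, its conditional excess loss over the forecaster with the correct pattern is at least $Wf^2$. Otherwise this excess is nonnegative. Averaging over periods and over the sequences $(m_i,s_i)$ completes the proof. ∎

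**The term $1/N$.** Take $\pi_\pm=\iota_{(\pm f,1)}$ with $f=\sqrt\tau/(2\sqrt N)$. In all three families, a location shift $x$ has divergence at most $Cx^2$. For normal and $t$ errors, this holds because the score has mean zero and $(\log h)''$ is bounded. For double-exponential errors, the divergence is $e^{-|x|}+|x|-1\le x^2/2$. Lemma 4 gives $R\ge c/N$.

This completes Theorem 2(a). It also completes Theorem 2(b) when $M:=N\delta^2$ is below any fixed constant. It remains to show, for $t_\nu$ errors and large $M$, that
$$R\ge c(\log M)^{\nu+2}/N.\tag{14}$$

**Step 1: trigonometric polynomials as derivatives of the likelihood ratio.** For $l\ge0$, define functions of $\theta$ by
$$F_l=\frac1{l!}\,\partial_m^lq_{m,s}\Big|_{(0,1)},\qquad G_l=\frac1{l!}\,\partial_m^l\partial_sq_{m,s}\Big|_{(0,1)}.$$
They have parity $(-1)^l$, because $q_{-m,s}(-\theta)=q_{m,s}(\theta)$. Direct differentiation gives
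$$F_0=1,\qquad F_1=\frac\lambda{\sqrt\nu}\sin\theta,\qquad G_0=\frac{\nu-1}2+\lambda\cos\theta.\tag{15}$$

Let $\mathcal DP=(1-\cos\theta)P'+\lambda\sin\theta\,P$. The identity $\partial_mH=-\partial_yH$ reads $\sqrt\nu\,\partial_mq_{m,s}=\mathcal Dq_{m,s}$. Hence
$$\mathcal DF_l=\sqrt\nu\,(l+1)F_{l+1},\qquad\mathcal DG_l=\sqrt\nu\,(l+1)G_{l+1}.$$
For $\phi_d(\theta)=e^{\mathrm id\theta}$, the definition of $\mathcal D$ gives
$$(d+\lambda)\phi_{d+1}=(2d+2\mathrm i\mathcal D)\phi_d-(d-\lambda)\phi_{d-1}.$$
Starting from (15), induction shows that $\phi_d$ is a linear combination of the $F_l$ and $G_l$ with $l\le d$. Let $S_d$ be the sum of the absolute values of its coefficients. Since $\lambda\ge1$,
$$S_{d+1}\le(2+2\sqrt\nu)S_d+S_{d-1},$$
so $S_d\le C^d$. Taking imaginary parts and then odd parts, we obtain such a representation of $\sin d\theta$ with real coefficients and odd $l$ only.

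**Step 2: a polynomial concentrated in the tails.** Fix an integer $p>\nu/4$. For $k\ge1$, let
$$P(\theta)=\sin(k\theta)\Big\{\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big\}^{2p}.$$
This is an odd trigonometric polynomial of degree at most $D=(p+1)k$. It has $P'(0)=k$, and $|P(\theta)|\le\min\{1,(\pi/(k|\theta|))^{2p}\}$ for $|\theta|\le\pi$. Since $4p>\nu$, we get $\|P\|_\mu^2\le Ck^{-\nu}$. The sine coefficients of $P$ are at most $2$ in absolute value, so step 1 gives
$$P=\sum_{l\le D,\ l\text{ odd}}(a_lF_l+b_lG_l),\qquad\sum_l(|a_l|+|b_l|)\le C^k.$$

Differentiate the identity $\int y\,q_{m,s}\,d\mu=m$ and the second identity in (7) with respect to $m$ and $s$. Differentiation under the integral is allowed because $y\in L^1(\mu)$ and each derivative of $q$ is bounded near $(0,1)$. We obtain
$$a_1=\int yP\,d\mu,\qquad a_1+\nu b_1=\frac{\sqrt\nu}{\lambda}\,k.$$
Thus
$$|a_1|\le C,\qquad b_1=\frac{k}{\lambda\sqrt\nu}+O(1).\tag{16}$$

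**Step 3: a signed measure on two nearby scales.** Put $a=\sqrt\tau/2$. Let $\psi$ be the density of a sum of $D+1$ independent uniform variables on $[-a/(D+1),a/(D+1)]$. For $l\le D$, its weak derivatives satisfy $\|\psi^{(l)}\|_1\le\{(D+1)/a\}^l$, and hence $\|\psi^{(l)}\|_1/l!\le e^{(D+1)/a}$. Define
$$\alpha=-\sum_la_l\psi^{(l)}/l!,\qquad\beta=-\sum_lb_l\psi^{(l)}/l!,$$
where the sums run over odd $l\le D$. These functions are odd and supported on $[-a,a]$. For a constant $C_4>1$, they satisfy
$$\|\alpha\|_1+\|\beta\|_1\le C_4^k,\qquad\int m\alpha\,dm=a_1,\qquad\int m\beta\,dm=b_1.$$

Let $t=\min\{\delta,N^{-1/4}\}$. Since $1\le M\le N$, both $t$ and $1/(t\sqrt N)$ are at most $M^{-1/4}$. Take $k=\lfloor\log M/(8\log C_4)\rfloor$, so that $C_4^k\le M^{1/8}$. Define
$$\Gamma=\alpha(m)\,dm\otimes\iota_1+\beta(m)\,dm\otimes\frac{\iota_{1+t}-\iota_1}{t}.$$
This signed measure is odd in $m$, and
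$$\|\Gamma\|\le2M^{1/8}/t\le2M^{-1/8}\sqrt N.\tag{17}$$
Put $\Lambda=\int ms^{-2}\,d\Gamma=a_1-(2+O(t))b_1$. By (16), $ck\le|\Lambda|\le Ck$ for large $M$.

Next we bound $Z=\int q_{m,s}\,d\Gamma$. Replacing the difference quotient in $s$ by the derivative gives
$$Z_0=\int\{\alpha(m)q_{m,1}+\beta(m)\,\partial_sq_{m,s}|_{s=1}\}\,dm,\qquad\|Z-Z_0\|_\infty\le Ct\|\beta\|_1\le CM^{-1/8}.$$
Integration by parts and the relation $H_{m,s}(y)=H_{0,s}(y-m)$ show that, as functions of $y$,
$$h(y)Z_0(y)=\int\psi(m)\,h(y-m)P(y-m)\,dm.$$
For $|m|\le a$ we have $h(y-m)\le Ch(y)$. Jensen's inequality therefore gives $\|Z_0\|_\mu^2\le C\|P\|_\mu^2$. Consequently, for large $M$,
$$\|Z\|_\mu^2\le Ck^{-\nu}.\tag{18}$$

**Step 4: conclusion.** Put $\varepsilon=k^{\nu/2}/\sqrt N$. By (17), $\varepsilon\|\Gamma\|\le1/2$ for large $M$. Since $\Gamma$ has total mass zero,
$$\pi_\pm=\varepsilon|\Gamma|\pm\varepsilon\Gamma+(1-\varepsilon\|\Gamma\|)\,\iota_{(0,1)}$$
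are probability measures. Their marginals are at least $h/2$ and differ by $2\varepsilon hZ$. By Fact 3 and (18), the divergence between the marginals is at most $8\varepsilon^2\|Z\|_\mu^2\le C/N$.

Because $\Gamma$ is odd and $|\Gamma|$ is even in $m$, the quadratic identity in Lemma 4 holds with
$$W=\int s^{-2}d\pi_\pm\in[\tfrac14,1],\qquad f=\varepsilon\Lambda/W.$$
For large $M$, we have $|f|\le Ck^{\nu/2+1}/\sqrt M\le\sqrt\tau/2$. Also $|m|\le\sqrt\tau/2$ and $1\le s\le1+t\le e^\delta$ under $\pi_\pm$. So Conditions 1 and 2′ hold, and Lemma 4 gives
$$R\ge c\,\varepsilon^2\Lambda^2\ge c\,k^{\nu+2}/N.$$
This is (14), and the proof of Theorem 2 is complete. ∎
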